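\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\title{The Optimal Jury Theorem with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voting is costly and voluntary, majority rule may elect the minority however large the population is. We determine how much of Condorcet's Jury Theorem can be recovered by any other procedure. There are two candidates and no transfers, and a fraction at least $(1+\eps)/2$ of the population supports the same candidate and has voting cost at most $c$. A procedure may be sequential and randomized and may use arbitrary messages, but its guarantee must hold whatever the voters believe about the electorate.

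For $\eps\le 1/2$ and $c/\eps\to0$, the smallest worst-case probability that this candidate loses is $(1+o(1))\,\kappa\, c\ln(\eps/c)$, where $\kappa$ is an explicit function of $\eps$ and $\kappa\sim 1/(2\eps)$ for small $\eps$. The lower bound lets the designer know the voters' belief and choose the equilibrium. As $\eps\to0$ it also holds for Bayesian voters with a suitable common prior. The upper bound is achieved in strictly dominant strategies by a sequential random jury. Both rest on an exact characterization of the attainable error probabilities. We also give a single procedure that knows neither $c$ nor $\eps$ and, in large populations, is within a factor $O(\ln^2(2/\eps))$ of the optimum.
\end{abstract}

\section{Introduction}

Suppose that each of $N$ voters independently prefers $A$ to $B$ with probability $(1+\eps)/2$. If they all vote, majority rule elects $B$ with a probability that is exponentially small in $N$. This is Condorcet's Jury Theorem. However, a voter who must pay to vote will do so only if she is likely enough to change the outcome, and a reliable election is one whose outcome she is unlikely to change.

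Ghalme and Meir~\cite{GM24,MG25} study this conflict when the two camps have different voting costs. With rational voters, only those with zero cost turn out in the limit, so a committed minority can win. When voters overestimate their pivotality, further equilibria appear, in which the theorem may or may not hold. In~\cite{GM24} they also suggest changing the procedure, by inviting a sample so small that all its members feel pivotal. Under their heuristic model of pivotality this elects the popular candidate with probability about $0.84$ for small margins. They propose a second round to improve on it, and leave aside the trade-off between the size of the sample and its bias.

We solve the design problem behind this suggestion, for voters who compute their pivotality correctly from arbitrary beliefs about the electorate. We ask: (1) which winning probabilities can be secured by \emph{some} procedure? (2) how close to one can they be, and which procedure is optimal? (3) what must the designer know about the costs and the margin?

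\paragraph{Costly voting under majority rule:}
The calculus of voting is due to Downs~\cite{Dow57} and Riker and Ordeshook~\cite{RO68}. Its equilibria have vanishing turnout~\cite{PR85} and may favour a zealous minority~\cite{Cam99}, although under suitable conditions on the cost distribution they select the utilitarian outcome~\cite{KM15}. Few players can be pivotal in any mechanism with independent types~\cite{AS00}, so changing the rule does not remove the difficulty.

\paragraph{Designed procedures:}
Gr\"uner and Tr\"oger~\cite{GT19} show that linear voting rules maximize welfare in a simultaneous vote. Assessment Voting~\cite{GMT17} finds the majority with high probability, but it pays or compels a sample to vote. Bhatt, Gehrlein and Valkanova~\cite{BGV26} derive optimal sequential stopping rules when participation is exogenous.

The closest work is on sequential procedures with incentives. Bognar, B\"orgers and Meyer-ter-Vehn~\cite{BBM15} show, for two equally likely types, that welfare is maximized by calling voters in turn and counting abstention as a vote for a default. Gershkov and Szentes~\cite{GS09} study voters with a common interest and costly information, and show that it is optimal to call them in random order without revealing their positions; see also~\cite{ST06}. They, and Gerardi and Yariv~\cite{GY08}, observe that distorting the final decision can improve incentives. We use all three devices. These papers optimize for a given prior. We know of no earlier determination of the best error probability, or of its order, when the guarantee must hold for all beliefs and the costs may depend on the preferences.

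\paragraph{Robust design and sequential tests:}
Our treatment of beliefs follows robust mechanism design~\cite{BM05}, and our characterization is a foundation for dominant strategies in the spirit of Chung and Ely~\cite{CE07}. From statistics we take Wald's bound on sample size~\cite{Wal45} and a stopping boundary of the kind used by Schwarz~\cite{Sch62} and Lai~\cite{Lai88}.

\paragraph{Contributions}
Consider a sequential test that reads ballots, each of which is for $A$ with probability $p$. Let $F(p)$ be the probability that it elects $A$, and $V(p)$ the expected number of ballots it reads. Theorem~\ref{thm:char} shows that, up to an arbitrarily small slack, the error probabilities attainable for all beliefs with voting cost $c$ are exactly those of the tests with
\[
F'(p)>c\,V(p)\qquad\text{for all }p\in[0,1].
\]
In a large population these tests can be run in strictly dominant strategies.

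Our main result, Theorem~\ref{thm:main}, solves the resulting optimization problem asymptotically. For $c\ll\eps\ll1$, the optimal worst-case error is
\[
(1+o(1))\;\frac{c}{2\eps}\,\ln\frac{\eps}{c},
\]
however large the population. The reason is as follows. Resolving a margin $\eps$ with error $\delta$ takes about $\eps^{-2}\ln(1/\delta)$ voters, and each of them needs pivotality $c$. So $F$ must keep rising with slope about $c\,\eps^{-2}\ln(1/\delta)$ on an interval of length about $\eps$ beyond $(1+\eps)/2$, while it has only $\delta$ left to rise. Our procedure spends its error in just this way.

If $c$ is small and known, not knowing the margin costs a factor that tends to $2$ for small margins (Theorem~\ref{thm:adapt}). For small margins the lower bound holds, with the same constant, under a common prior (Theorem~\ref{thm:bayes}). Finally, one procedure without parameters is optimal up to a factor $O(\ln^2(2/\eps))$, and recovers Condorcet's conclusion when $c=0$ (Theorem~\ref{thm:free}). Our positive results hold for all beliefs. Our lower bounds use voters who are uncertain about the distribution of types, and they concern the worst such distribution.

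\section{Model}

There are two candidates $A,B$ and $N$ voters. The type $(c_i,T_i)\in[0,\infty)\times\{A,B\}$ of voter $i$ consists of her voting cost and her preferred candidate. Types are private and are drawn independently from a distribution $\D$, which we call the \emph{issue}. The designer does not know the issue.

\paragraph{Support functions}
As in~\cite{GM24}, let $s_T(c)=\Pr_{\D}(T_i=T,\ c_i\le c)$. We allow atoms and costs above one. Write $p_m=(1+m)/2$ for $m\in[-1,1]$. For $m>0$, candidate $T$ has a \emph{$(c,m)$-majority} if $s_T(c)\ge p_m$. Nothing is assumed about the other voters. For instance, they may all oppose $T$ and vote at no cost.

\paragraph{Procedures}
A \emph{procedure} is a finite game run by a center, which is committed to its rules and may randomize. In each step the center sends a private message to a voter, who chooses from a finite set of replies that includes \emph{silence}. A voter may be addressed many times. In the end the center elects $A$ or $B$. Voter $i$ gains $1$ if $T_i$ is elected, and pays $c_i$ if she ever breaks her silence.\footnote{Charging for every reply would change none of our results. The lower bounds use only that speaking costs at least $c_i$, and our procedures address each voter at most once.} There are no transfers. Majority rule, quorum rules, sortition, and voting in several rounds with published or secret tallies are all procedures.

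\subsection{Beliefs and Guarantees}

Fix $c\in(0,1)$. Let $\D_p$ be the issue in which every voter has cost $c$ and prefers $A$ with probability $p$. A \emph{belief} is a probability measure $\mu$ on $[0,1]$ with full support. A \emph{$\mu$-equilibrium} assigns a mixed strategy to each of the two types of each voter, such that each strategy is a best response when $p$ is drawn from $\mu$ and the other voters are drawn from $\D_p$. Thus both camps hold the same belief. In Section~\ref{sec:bayes}, voters instead update a common prior on their own types.

A strategy \emph{strictly dominates} another, for a given type, if it gives a strictly higher expected payoff against all strategies of the other voters, the expectation being over the center's randomness. A profile is \emph{undominated} if no type uses a strictly dominated strategy. Voters who best respond to any beliefs at all play such a profile.

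An \emph{error curve} is a function $e:(0,1]\to[0,\infty)$. We use a weak and a strong notion of achieving it.

\begin{definition}[Attainable error]
The curve $e$ is \emph{attainable} at cost $c$ if for every belief $\mu$ there are a population size, a procedure and a $\mu$-equilibrium such that, for every $m$, the popular candidate loses with probability at most $e(m)$ in each of the issues $\D_{p_m}$ and $\D_{p_{-m}}$.
\end{definition}

\begin{definition}[Guaranteed error]
The curve $e$ is \emph{guaranteed} at cost $c$ if for every large $N$ there is a procedure with two properties. Every voter with cost at most $c$ has a strictly dominant strategy. For every issue, every undominated profile and every $m$, a candidate with a $(c,m)$-majority loses with probability at most $e(m)$.
\end{definition}

\paragraph{Jury theorems}
The \emph{optimal error} $\delta^*(c,\eps)$ is the infimum of all $\delta$ for which the curve equal to $\delta$ on $[\eps,1]$, and to $1$ on $(0,\eps)$, is attainable. Adapting the terms of~\cite{GM24}, we have a \emph{jury theorem} when $\delta^*\to0$ and a \emph{strong non-jury theorem} when $\delta^*\to1/2$.

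\section{Sequential Juries}

A \emph{test} is a randomized algorithm that reads bits $X_1,X_2,\dots$ in order, stops after a bounded number of them, and outputs $A$ or $B$. For independent Bernoulli$(p)$ bits, $F(p)$ is the probability of output $A$ and $V(p)$ is the expected number of bits read. Both are polynomials. The test \emph{has error $e$} if $1-F(p_m)\le e(m)$ and $F(p_{-m})\le e(m)$ for all $m$.

\begin{definition}[Pivotal test]
A test is \emph{$c$-pivotal} if $F'(p)>cV(p)$ for all $p\in[0,1]$.
\end{definition}

\begin{example}[Random dictator]
Following the first bit gives $F(p)=p$ and $V(p)=1$. This test is $c$-pivotal for every $c<1$.
\end{example}

\begin{example}[Best of three]
Reading until one value has appeared twice gives $F'=6p(1-p)$ and $V=2+2p(1-p)$, which fails the condition at $p=0$. If a random dictator is used instead with probability greater than $2c/(1+c)$, the mixture is $c$-pivotal.
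\end{example}

The \emph{sequential jury} of a test is the following procedure. The center orders the voters uniformly at random, and calls the next voter whenever the test asks for a bit. She is told only that she has been called. She may vote for $A$, which gives the bit $1$, or stay silent, which gives $0$. (A public coin can decide which candidate plays the role of $A$.)

\begin{lemma}\label{lem:jury}
If a $c$-pivotal test has error $e$, then for every $\eta>0$ its sequential jury guarantees $e+\eta$.
\end{lemma}

\begin{proof}
Suppose the test reads at most $K$ bits, and let $f(X)$ be its probability of output $A$ on $X\in\{0,1\}^K$. The expectation of $f$ is affine in the bias of each bit. This gives the Margulis--Russo formula~\cite{Rus81},
\[
F'(p)=\sum_{t=1}^K\E_p\big[f(X^{t\to1})-f(X^{t\to0})\big],
\]
where $X^{t\to b}$ is $X$ with bit $t$ set to $b$.

Fix voter $i$ and pure strategies of the others, and let $p$ be the fraction of them who would vote if called. Voter $i$ is in position $t$ with probability $1/N$. The other bits among the first $K$ are then sampled without replacement, so their law is within $K^2/N$ of that of independent Bernoulli$(p)$ bits in total variation. Hence choosing to vote raises the winning probability of $A$ by $(F'(p)+O(K^3/N))/N$, and $i$ is called with probability $(V(p)+O(K^3/N))/N$. The function $F'-cV$ has a positive minimum. So for large $N$, voting is strictly dominant for supporters of $A$ with cost at most $c$, and silence is strictly dominant for all supporters of $B$.

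Now take an undominated profile, and condition on the realized types and pure strategies. The fraction $q$ of voters who would vote is at least the fraction who support $A$ and have cost at most $c$. It is at most the fraction who support $A$. Candidate $A$ wins with probability within $K^2/N$ of $F(q)$. The function $F$ is increasing and $K$-Lipschitz, and the two fractions have standard deviation at most $N^{-1/2}$. Therefore a candidate with a $(c,m)$-majority loses with probability at most $e(m)+K^2/N+K/\sqrt N$.
\end{proof}

\section{Characterizing Attainable Errors}

We next turn an arbitrary procedure into a test. Fix a procedure and mixed strategies $\sigma_i^A,\sigma_i^B$ for each voter $i$. Let the voters independently play $\sigma_i^A$, $\sigma_i^B$ and permanent silence with probabilities $a$, $b$ and $1-a-b$. Let $F(a,b)$ be the probability that $A$ wins, and put
\[
r_T(a,b)=\sum_i\Pr(i\text{ breaks her silence}\mid i\text{ plays }\sigma_i^T).
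\]
The winning probability is affine in each voter's own mixture. So $\partial_aF$ is the sum over $i$ of the change in this probability when $i$ switches from permanent silence to $\sigma_i^A$, and likewise for $\partial_bF$. Summed over the voters, the gains of types $(c,A)$ and $(c,B)$ from following $\sigma$ rather than staying silent are therefore
\begin{equation}\label{eq:gain}
\partial_aF-c\,r_A\qquad\text{and}\qquad-\partial_bF-c\,r_B .
\end{equation}

\begin{lemma}\label{lem:sim}
There is a randomized algorithm, not depending on $(a,b)$, with the following property. Given independent symbols from $\{A,B,\bot\}$ with probabilities $(a,b,1-a-b)$, it reads at most $N$ of them, it outputs $A$ with probability $F(a,b)$, and the expected number it reads is $V(a,b)\le r_A(a,b)+r_B(a,b)$.
\end{lemma}

\begin{proof}
Draw the center's randomness, and for each $i$ draw one pure strategy from $\sigma_i^A$ and one from $\sigma_i^B$. Then simulate the procedure. As long as both strategies of voter $i$ prescribe silence, reply with silence on her behalf. The first time that one of them does not, read a new symbol. From then on follow the strategy it names, where $\bot$ names permanent silence.

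This is the original game with each voter's symbol revealed only when it is needed, so the output has the right law. To count the symbols read, assign the symbols to the voters in advance. Until the symbol of $i$ is read, the run is the same whichever symbol she has. So if it is read, then $i$ speaks in at least one of the two runs in which her symbol is set to $A$ or to $B$. Take probabilities and sum over $i$.
\end{proof}

\begin{theorem}[Characterization of attainable errors]\label{thm:char}
For $c\in(0,1)$ and an error curve $e$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta>0$, the curve $e+\eta$ is attainable at cost $c$.
\item[(ii)] For every $\eta>0$, some $c$-pivotal test has error $e+\eta$.
\item[(iii)] For every $\eta>0$, the curve $e+\eta$ is guaranteed at cost $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jury} shows that (ii) implies (iii). Dominant strategies form a $\mu$-equilibrium for every $\mu$, so (iii) implies (i).

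Assume (i) and fix $\eta\in(0,1)$. Let $\mathcal C\subset C[0,1]$ consist of the functions $F'-cV$ of all tests with error $e+\eta$. It is convex, since tests can be mixed. Given a belief $\mu$, take the procedure and the equilibrium provided by (i), and apply Lemma~\ref{lem:sim} with $(a,b)=(p,1-p)$. We get a test with error $e+\eta$ and $F'=\partial_aF-\partial_bF$. No voter prefers permanent silence, so both expressions in~\eqref{eq:gain} have nonnegative $\mu$-integral. Adding them shows that
\begin{equation}\label{eq:each}
\text{for every belief $\mu$ there is $g\in\mathcal C$ with }\int g\,d\mu\ge0 .
\end{equation}

Put $\gamma=\eta(1-c)$. Suppose that $\mathcal C$ is disjoint from the open convex set $\mathcal O=\{g:\min g>-\gamma\}$. By the Hahn--Banach and Riesz theorems there is a nonzero signed measure $\nu$ with $\sup_{\mathcal C}\int g\,d\nu\le\inf_{\mathcal O}\int g\,d\nu$. The set $\mathcal O$ is closed under adding nonnegative functions, so $\nu\ge0$, and we may take $\nu$ to be a probability measure. Then $\int g\,d\nu\le-\gamma$ on $\mathcal C$. Also $\int_0^1g\,dp\le F(1)-F(0)\le1$ on $\mathcal C$. Mixing $\nu$ with a little of the uniform measure gives a belief that contradicts~\eqref{eq:each}.

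So some test with error $e+\eta$ has $F'-cV>-\gamma$ everywhere. Replace it by a random dictator with probability $\eta$. The mixture has error $e+2\eta$ and satisfies $F'-cV>\eta(1-c)-(1-\eta)\gamma>0$.
\end{proof}

In the worst case, then, the designer gains nothing from knowing the belief, from rich messages, or from selecting the equilibrium. In particular, every error above $\delta^*(c,\eps)$ is guaranteed for all margins $m\ge\eps$.

\section{Jury Theorems for Optimal Procedures}

Let $\KL(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$. Pinsker's inequality and the $\chi^2$ bound give
\begin{equation}\label{eq:kl}
2(u-v)^2\le\KL(u\|v)\le6(u-v)^2\qquad(u\in[0,1],\ v\in[\tfrac14,\tfrac34]),
\end{equation}
and the left inequality holds for all $v$. The ratio $\KL(u\|v)/(u-v)^2$ extends continuously to this whole rectangle, with value $2$ at $(\frac12,\frac12)$. For $0\le\eps\le m\le\frac12$ with $m>0$, define
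\[
\kappa(m,\eps)=\int_{p_m}^1\frac{du}{\KL(u\|p_{-\eps})} .
\]
These facts give $\frac1{18m}\le\kappa(m,\eps)\le\frac1m$, and $\kappa(m,\eps)\sim\frac1{m+\eps}$ as $m\to0$. We also write $\Psi(\delta)=\KL(1-\delta\|\delta)=(1-2\delta)\ln\frac{1-\delta}{\delta}$, which decreases from $\infty$ to $0$ on $[0,\frac12]$.

\begin{theorem}[Optimal Jury Theorem]\label{thm:main}
For all $c\in(0,1)$ and $\eps\in(0,\frac12]$, the optimal error satisfies $\delta^*\ge c\,\kappa(\eps,\eps)\,\Psi(\delta^*)$, so it is positive. As $c/\eps\to0$, uniformly in $\eps\in(0,\frac12]$,
\[
\delta^*(c,\eps)=(1+o(1))\;\kappa(\eps,\eps)\;c\,\ln\frac\eps c .
\]
\end{theorem}

The optimal procedure depends on $\eps$. The next result treats all margins at once. Its second part is modelled on the lower bound of Lai and Robbins~\cite{LR85}.

\begin{theorem}[Unknown margin]\label{thm:adapt}
For every $\eta>0$ there is $\Lambda$ such that, for each $c\in(0,1/(2\Lambda)]$, one sequential jury guarantees error
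\[
(1+\eta)\,\kappa(m,0)\,c\ln(m/c)\qquad\text{simultaneously for all }m\in[\Lambda c,\tfrac12].
\]
Conversely, let $e_c$ be attainable at cost $c$, and suppose that $e_c(m)\le c^{1-o(1)}$ as $c\to0$ for every fixed $m$. Then $e_c(m)\ge(1-o(1))\,\kappa(m,0)\,c\ln(m/c)$ for every fixed $m\in(0,\frac12]$.
\end{theorem}

Since $\kappa(m,0)/\kappa(m,m)\to2$ as $m\to0$, not knowing a small margin doubles the error.

\subsection{The lower bound}

We use Wald's inequality~\cite{Wal45}. If an algorithm reads a bounded number of independent symbols and outputs $A$ or $B$, then for any two laws $P,Q$ of the symbols with $\KL(P\|Q)<\infty$,
\begin{equation}\label{eq:wald}
V(P)\,\KL(P\|Q)\ge\KL\big(F(P)\,\|\,F(Q)\big).
\end{equation}
Indeed, the left side is the divergence between the two laws of the whole run, and the output is a function of the run.

\begin{proposition}\label{prop:lower}
Let $e$ satisfy the conditions of Theorem~\ref{thm:char}. If $0<\eps\le m\le\frac12$ and $e(m)+e(\eps)<1$, then
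\[
e(m)\ge c\,\kappa(m,\eps)\,\KL\big(1-e(m)\,\|\,e(\eps)\big).
\]
\end{proposition}

\begin{proof}
Take a $c$-pivotal test with error $e+\eta$, where $\eta$ is small. Its $F$ is increasing, so for $u\ge p_m$ we have $F(u)\ge1-e(m)-\eta>e(\eps)+\eta\ge F(p_{-\eps})$. By~\eqref{eq:wald},
\[
e(m)+\eta\ge\int_{p_m}^1F'(u)\,du\ge c\int_{p_m}^1V(u)\,du\ge c\,\kappa(m,\eps)\,\KL\big(1-e(m)-\eta\,\|\,e(\eps)+\eta\big).
\]
Let $\eta\to0$.
\end{proof}

\paragraph{Single-round voting}
Suppose that we allow only procedures in which the center addresses each voter at most once and fixes all its messages before hearing any reply. This covers the single-round sampling of~\cite{GM24}. The function $V$ in Lemma~\ref{lem:sim} is then constant, so the proof of Theorem~\ref{thm:char} yields $c$-pivotal tests with constant $V$. If such a test has error $\delta<\frac12$ at margin $\eps\le\frac12$, then $\delta\ge cV/4$ and $6\eps^2V\ge\Psi(\delta)$. Hence $\delta\ge c\,\Psi(\delta)/(24\eps^2)$. A jury theorem in one round thus needs $\eps\gg\sqrt c$, whereas $\eps\gg c$ suffices in general.

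\subsection{A jury with a secret deadline}

Our test has two parts. The first finds the majority with as few ballots as possible, but leaves the voters almost no influence. The second is used rarely and supplies the influence they need.

Fix $\theta\in(1,2]$, $c>0$ and $\eps\in(0,\frac12]$. Let $S_n=X_1+\dots+X_n$ and $\hat p_n=S_n/n$, and define
\[
d(u)=\max\{\KL(u\|p_\eps),\KL(u\|p_{-\eps})\},\qquad \ell(t)=\theta\ln\frac1{c\sqrt t}\quad(t>0),
\]
\[
\tau=\min\{n\ge1:\ n\,d(\hat p_n)\ge\ell(n)\}.
\]
The \emph{verdict} is the majority of the first $\tau$ bits, with a tie broken by a fair coin. Let $W_0=\{0\}$, and for $n\ge1$ let
\[
W_n=\{k\in\{0,\dots,n\}:\ n\,d(k/n)<\ell(n)\}
\]
be the set of inconclusive counts. The function $d$ is symmetric about $\frac12$ and equals $\KL(u\|p_{-\eps})$ for $u\ge\frac12$. So $W_n$ is an interval of integers that is symmetric about $n/2$, and it is empty for $n\ge c^{-2}$.

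The test $J(c,\eps)$ runs as follows.
\begin{itemize}
\item Draw a \emph{deadline}, equal to $n\ge0$ with probability $w_n=\theta c\,|W_n|/(n+1)$. With the remaining probability $w_\infty$ there is no deadline.
\item If there is no deadline, or if $\tau$ is at most the deadline, output the verdict.
\item If the deadline $n$ is reached without a verdict, draw a quota $k$ uniformly from $W_n$. Read $n+1$ new bits, and output $A$ if and only if more than $k$ of them are ones.
\end{itemize}
Let $F_n$ be the probability of output $A$ given deadline $n$, and $F_\infty$ the same probability given no deadline. Sums over $n$ below exclude $\infty$.

\begin{proposition}\label{prop:J}
For every $\theta\in(1,2]$ there are $\Lambda\ge2$ and $C$ such that the following hold whenever $0<\Lambda c\le\eps\le\frac12$.
\begin{enumerate}
\item[(a)] $\sum_nw_n\le C\,(c/\eps)\ln(\eps/c)\le\frac12$, so the test is well defined.
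\item[(b)] $F_\infty'\ge0$ and $\sum_nw_nF_n'>c\max\{V,1/d\}$ on $[0,1]$. In particular, the test is $c$-pivotal.
\item[(c)] $1-F(p_m)=F(p_{-m})\le\theta^3\kappa(m,\eps)\,c\ln(m/c)$ for all $m\in[\eps,\frac12]$.
\end{enumerate}
\end{proposition}

\subsection{Computing the win probability}\label{sec:win}

In the proof of Proposition~\ref{prop:J}, $\theta$ is fixed and constants may depend on it. The symbol $o(1)$ refers to $\eps/c\to\infty$ and is uniform in all other variables.

Put $x(u)=|u-\frac12|+\frac\eps2$, so that $2x^2\le d\le6x^2$ by~\eqref{eq:kl}. Let $h(u)$ be the unique solution of $h\,d(u)=\ell(h)$. Then $\tau$ is the first $n$ with $n\ge h(\hat p_n)$. As $d$ grows, $h$ decreases and $hd=\ell(h)$ increases. So $H=h(\frac12)<c^{-2}$ is the maximum of $h$, and $L=\ell(H)$ is the minimum of $hd$. The product $y=hd$ solves $y+\frac\theta2\ln y=\theta\ln(\sqrt d/c)$, and $d\ge\eps^2/2$. Hence $L\to\infty$, and for large $\eps/c$,
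\begin{equation}\label{eq:h}
1\le L\le h(u)\,d(u)\le\theta\ln\frac{3x(u)}c .
\end{equation}

We need two estimates, which are proved in the Appendix. The second says that $\tau$ is concentrated near $h(p)$. Write $P_n(p)=\Pr_p(S_n\in W_n)$ and $R_n(p)=\Pr_p(\tau>n)$, and note that $R_n\le P_n$.

\begin{lemma}\label{lem:dev}
For $p\in[0,1]$, $t>0$ and $z\ge0$,
\begin{equation}\label{eq:ville}
\Pr\nolimits_p\big(\exists n\ge t:\ \KL(\hat p_n\|p)\ge z\big)\le2e^{-tz}.
\end{equation}
For $\alpha\in(0,1]$ and $0<t\le c^{-2}$,
\begin{equation}\label{eq:peel}
\Pr\nolimits_p\big(\exists\, 1\le n\le t:\ n\,\KL(\hat p_n\|p)\ge\alpha\ell(n)\big)\le\frac{2(c\sqrt t)^\alpha}{1-\theta^{-\alpha/2}} .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:conc}
Uniformly on $[0,1]$, we have $\sum_nP_n\le(1+o(1))\,h$ and $\sum_nR_n^2\ge(1-o(1))\,h$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:J}]
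For $W_n\ne\emptyset$, let $G_n(p)=|W_n|^{-1}\sum_{k\in W_n}\Pr_p(S_{n+1}>k)$ be the probability that the quota vote elects $A$. The derivative of $\Pr_p(S_{n+1}>k)$ is $(n+1)\Pr_p(S_n=k)$. By the choice of $w_n$,
\begin{equation}\label{eq:key}
w_nG_n'(p)=\theta c\,P_n(p),\qquad G_n(0)=0,\quad G_n(1)=1 .
\end{equation}
That is, for every $p$, the quota vote at deadline $n$ creates influence in proportion to the chance that $n$ ballots are inconclusive.

\medskip\noindent(a) By~\eqref{eq:key}, Lemma~\ref{lem:conc} and~\eqref{eq:h},
\[
\sum_nw_n=\theta c\int_0^1\sum_nP_n(u)\,du=O\Big(c\int_{\eps/2}^\infty\frac{\ln(3x/c)}{x^2}\,dx\Big)=O\Big(\frac c\eps\ln\frac\eps c\Big).
\]

\noindent(b) Fix the deadline, the quota and the tie-breaking coin. We claim that the output is monotone in the bits. At each time the counts fall into three consecutive intervals: verdict $B$, inconclusive, and verdict $A$. Take two inputs, one above the other, and consider the first time up to the deadline at which either reaches a verdict. Then the lower input has verdict $B$ or the higher input has verdict $A$. If there is no such time, both go to the same quota vote, which is monotone. This proves the claim.

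Thus $F_\infty'\ge0$, and all terms in the Margulis--Russo formula for $F_n'$ are nonnegative. The $n+1$ new bits contribute $R_nG_n'$. By~\eqref{eq:key} and Lemma~\ref{lem:conc},
\begin{equation}\label{eq:infl}
\sum_nw_nF_n'\ge\theta c\sum_nR_nP_n\ge\theta c\sum_nR_n^2\ge(\theta-o(1))\,c\,h .
\end{equation}
On the other hand,
\[
V\le\E\tau+\sum_nw_nR_n(n+1)=\sum_nR_n\big(1+\theta c|W_n|\big).
\]
If $n\ge1$ and $k\in W_n$, then $n<H$ and $2n(k/n-\frac12)^2<\ell(n)$. So for nonempty $W_n$ we have $\ell(n)\ge L$ and
\[
c|W_n|\le c+c\sqrt{2n\,\ell(n)}=c+e^{-\ell(n)/\theta}\sqrt{2\ell(n)}=o(1).
\]
Also $c|W_0|=c=o(1)$. Hence $V\le(1+o(1))h$, while $1/d\le h$ by~\eqref{eq:h}. Since $\theta>1$, comparison with~\eqref{eq:infl} proves (b).

\medskip\noindent(c) The test treats the candidates symmetrically, so it suffices to bound $1-F(p_m)$. Candidate $B$ can win by the verdict or by a quota vote.

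A verdict for $B$ at time $n$ requires $\hat p_n\le\frac12$ and $\ell(n)\le n\,\KL(\hat p_n\|p_\eps)\le n\,\KL(\hat p_n\|p_m)$. Put $t=2m^{-2}\ln(m/c)\le c^{-2}$. By~\eqref{eq:peel} with $\alpha=1$, such a verdict occurs at some $n\le t$ with probability $O(c\sqrt t)$. Moreover $\hat p_n\le\frac12$ implies $\KL(\hat p_n\|p_m)\ge m^2/2$. So by~\eqref{eq:ville} it occurs at some $n>t$ with probability at most $2c/m$. The total is $O\big((c/m)\sqrt{\ln(m/c)}\big)$.

By~\eqref{eq:key} and Lemma~\ref{lem:conc}, a quota vote elects $B$ with probability at most
\[
\sum_nw_n\big(1-G_n(p_m)\big)=\theta c\int_{p_m}^1\sum_nP_n(u)\,du\le(\theta+o(1))\,c\int_{p_m}^1h(u)\,du .
\]
Writing $\ln(3x/c)=\ln(m/c)+\ln(3x/m)$ in~\eqref{eq:h} gives
\[
\int_{p_m}^1h(u)\,du\le\theta\kappa(m,\eps)\ln\frac mc+\theta\int_{m/2}^\infty\frac{\ln(3x/m)}{2x^2}\,dx=\theta\kappa(m,\eps)\ln\frac mc+O\Big(\frac1m\Big).
\]
Since $\kappa(m,\eps)\ge1/(18m)$ and $m/c\ge\eps/c\to\infty$, the two sources of error add up to at most $(\theta^2+o(1))\,\kappa(m,\eps)\,c\ln(m/c)$.
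\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The random dictator shows that $\delta^*<\frac12$. Proposition~\ref{prop:lower} with $m=\eps$ then gives $\delta^*\ge\lambda\Psi(\delta^*)$, where $\lambda=c\,\kappa(\eps,\eps)=\Theta(c/\eps)$. Let $\lambda\to0$. Either $\delta^*\ge\lambda\ln(1/\lambda)$, or
\[
\delta^*\ge\lambda\Psi\big(\lambda\ln(1/\lambda)\big)=(1-o(1))\,\lambda\ln(1/\lambda).
\]
As $\ln(1/\lambda)\sim\ln(\eps/c)$, this is the lower bound. The upper bound follows from Lemma~\ref{lem:jury} and Proposition~\ref{prop:J} with $m=\eps$, because $F$ is increasing and $\theta>1$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Choose $\theta$ with $\theta^3<1+\eta$, and apply Lemma~\ref{lem:jury} to $J(c,\Lambda c)$. The first claim follows from Proposition~\ref{prop:J}, since $\kappa(m,\Lambda c)\le\kappa(m,0)$.

For the converse, fix $\eps\in(0,m]$. We have
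\[
\KL\big(1-e_c(m)\,\|\,e_c(\eps)\big)\ge(1-e_c(m))\ln\frac1{e_c(\eps)}-\ln2\ge(1-o(1))\ln\frac1c .
\]
By Proposition~\ref{prop:lower}, $\liminf_{c\to0}e_c(m)/(c\ln(m/c))\ge\kappa(m,\eps)$. Now let $\eps\to0$.
\end{proof}

It follows that the existence of a jury theorem depends only on the ratio of cost to margin.

\begin{corollary}[Phase transition]
Along any sequence of pairs $(c,\eps)\in(0,1)\times(0,\frac12]$, we have $\delta^*\to0$ if and only if $c/\eps\to0$, and $\delta^*\to\frac12$ if and only if $c/\eps\to\infty$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the first equivalence, and shows that $\delta^*\to\frac12$ when $c/\eps\to\infty$. It remains to bound $\frac12-\delta^*$ from below in terms of $\eps/c$. Take $\theta=2$. If $c>1/(2\Lambda)$, the random dictator gives $\frac12-\delta^*\ge\eps/2\ge\eps/(4\Lambda c)$. Otherwise use $J(c,\Lambda c)$. It has $F(\frac12)=\frac12$, and $F'>c/d\ge1/(6\Lambda^2c)$ within distance $\Lambda c/2$ of $\frac12$. So $\frac12-\delta^*\ge\min\{\eps/c,\Lambda\}/(12\Lambda^2)$.
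\end{proof}

\section{Fully Rational Voters}\label{sec:bayes}

In a $\mu$-equilibrium, a voter does not treat her own preference as evidence about the issue. We now show that for small margins the lower bound does not depend on this. Let the issue be drawn from a common prior, let each voter update on her type, and consider ordinary Bayes--Nash equilibria.

\begin{theorem}\label{thm:bayes}
For every sufficiently small $\eps$ and every $c\in(0,1)$ there is a common prior, supported on issues in which some candidate has a $(c,\eps)$-majority, with the following property. Take any $N$, any procedure and any Bayes--Nash equilibrium. Let $\delta$ be the largest probability, over the issues in the support, that the majority candidate loses. Then $\delta\ge\frac12$ or
\[
\delta\ge(1-o(1))\,\frac c{2\eps}\,\Psi(\delta),
\]
where $o(1)$ depends only on $\eps$ and vanishes as $\eps\to0$. In particular, $\delta\ge(1-o(1))\,\delta^*(c,\eps)$ when $\eps\to0$ and $c/\eps\to0$.
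\end{theorem}

\begin{proof}
Put $z_0=\eps^{3/2}$, $y_0=(\eps+z_0)/2$ and $y_1=\eps^{5/6}$. Draw $(y,z)$ uniformly from the union $\Omega$ of the two rectangles $y_0\le|y|\le y_1$, $0\le z\le z_0$. A voter has type $(c,A)$, $(c,B)$ or $(2,A)$ with respective probabilities
\[
a=\frac{1-z}2+y,\qquad b=\frac{1-z}2-y,\qquad z .
\]
Then $a\ge p_\eps$ when $y>0$, and $b\ge p_\eps$ when $y<0$.

A voter with cost $2$ who speaks with probability $q$ pays $2q$, and gains at most $q$ over permanent silence. Every profile of the others' types has positive probability under her posterior. So in equilibrium she is almost surely silent at every profile, and the notation of Lemma~\ref{lem:sim} applies.

The posteriors of types $(c,A)$ and $(c,B)$ have densities proportional to $a$ and to $b$. Neither type gains by imitating a voter with cost $2$. By~\eqref{eq:gain} and Lemma~\ref{lem:sim},
\begin{equation}\label{eq:bayes}
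\int_\Omega(a\,\partial_aF-b\,\partial_bF)\ge c\int_\Omega(a\,r_A+b\,r_B)\ge\Big(\frac12-o(1)\Big)c\int_\Omega V,
\end{equation}
where all integrals are with respect to $dy\,dz$.

Since $y=(a-b)/2$ and $z=1-a-b$, we have $a\,\partial_a-b\,\partial_b=\frac{1-z}2\partial_y-2y\,\partial_z$. On each rectangle, $F$ varies by at most $\delta$. Integrate the first term in $y$ first and the second in $z$ first. This bounds the left side of~\eqref{eq:bayes} by
\[
\delta z_0+2\delta y_1^2=(1+o(1))\,\delta z_0 .
\]

Assume $\delta<\frac12$. Compare the issue $(y,z)$ with the issue $(-y_0\operatorname{sign}y,\,z)$, in which the other candidate has the majority. The divergence between their type distributions is $(2+o(1))(|y|+y_0)^2$. By~\eqref{eq:wald},
\[
\int_\Omega V\ge(1-o(1))\,2z_0\int_{y_0}^{y_1}\frac{\Psi(\delta)}{2(y+y_0)^2}\,dy=(1-o(1))\,\frac{z_0\Psi(\delta)}\eps .
\]
Substituting both estimates in~\eqref{eq:bayes} proves the inequality. The last claim follows as in the proof of Theorem~\ref{thm:main}, since $\kappa(\eps,\eps)\sim1/(2\eps)$.
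\end{proof}

\section{Inducing Participation with Unknown Costs}

So far the designer has known the cost bound $c$. For a general issue there is a choice to make, since a larger $c$ gives a larger margin $2s_T(c)-1$. The next procedure competes with all these choices at once.

\begin{theorem}\label{thm:free}
There are an absolute constant $C$ and a sequence of procedures, one for each $N$, with the following property. Consider any issue in which $T$ has a $(c,m)$-majority, where $c\ge0$ and $m\in(0,1]$. Along every sequence of undominated profiles,
\[
\limsup_{N\to\infty}\Pr(T\text{ loses})\le C\rho\ln\Big(2+\frac1\rho\Big),\qquad\text{where }\rho=\frac cm\ln^2\frac2m .
\]
For $c=0$ the right side is read as $0$.
\end{theorem}

By Theorem~\ref{thm:main}, for $c\in(0,1)$ and $m\le\frac12$ the limiting error is thus $O(\ln^2(2/m))\cdot\delta^*(c,m)$.

\begin{proof}
Use Proposition~\ref{prop:J} with $\theta=2$, and fix $k_0$ with $2^{k_0}\ge\Lambda$. For $k\ge k_0$ and $j\ge2$, put
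\[
\eps_j=2^{-j},\qquad\lambda_{kj}=2^{-k}/j^2,\qquad c_{kj}=\lambda_{kj}\eps_j .
\]
The \emph{petition} $(k,j,T)$ is the sequential jury of $J(c_{kj},\eps_j)$, with $T$ in the role of $A$, and with two changes. First, each vote is independently recorded as $0$ with probability $\eps_j$. Second, if no deadline was drawn and the verdict is against $T$, then nobody is elected and the petition \emph{lapses}.

Given $M$, the procedure runs the petitions with $k,j\le M$, for both candidates, in decreasing order of $k$, until one of them elects a candidate. If all lapse, it tosses a coin. Each petition uses its own block of a uniformly random order of the voters. A called voter is told only which petition is calling her.

\emph{Incentives.} Suppose first that the replies are independent, with a separate voting rate for each petition. Consider the petition $(k,j,T)$ with rate $p$. Let $q=(1-\eps_j)p$, and let $v$ be the probability that $T$ wins if it lapses. Given that it is reached, it calls $V(q)$ voters in expectation, and $T$ wins with probability
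\[
\sum_nw_nF_n(q)+w_\infty\big(v+(1-v)F_\infty(q)\big).
\]
By Proposition~\ref{prop:J}(b), the derivative of this expression in $p$ exceeds $\frac12c_{kj}V(q)$. For fixed $M$, each petition is reached with probability bounded away from zero, whatever the rates. This is because each earlier petition may have no deadline and record only zeros.

A voter is called at most once, so her payoff is additive in her choices for the different petitions. The sampling argument of Lemma~\ref{lem:jury} therefore applies to each choice. It shows that for $N$ large in terms of $M$, in every undominated profile, supporters of $T$ with cost at most $c_{kj}/2$ vote in the petition $(k,j,T)$, and opponents of $T$ stay silent in it. Let $M=M(N)\to\infty$ slowly enough that this holds and that the error from sampling without replacement tends to zero.

\emph{Accuracy.} Suppose that $A$ has a $(c,m)$-majority; the other case is the same. Choose $j$ with $m/8<\eps_j\le m/4$, and let $N$ be large enough that $M\ge\max\{j,k_0\}$. Let $k\in[k_0,M]$ be the largest index with $c_{kj}\ge2c$. If there is none, then $\rho$ exceeds a positive absolute constant and the claim is trivial. Otherwise either $k=M$, or $2^{-k}<4cj^2/\eps_j=O(\rho)$.

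With probability tending to one, at most half of the voters support $B$, and a fraction at least $(1+3\eps_j)/2$ support $A$ and have cost at most $c$. Condition on such types, and write $\varphi(\lambda)=\lambda\ln(1/\lambda)$.
\begin{itemize}
\item A petition $(k',j',A)$ can elect $B$ only if it has a deadline. By Proposition~\ref{prop:J}(a), this has probability $O(\varphi(\lambda_{k'j'}))$.
\item A petition $(k',j',B)$ records ones at rate at most $(1-\eps_{j'})/2$. By Proposition~\ref{prop:J}(c), it elects $B$ with probability $O(\varphi(\lambda_{k'j'}))$.
\item The petition $(k,j,A)$ records ones at rate at least $(1-\eps_j)(1+3\eps_j)/2\ge p_{\eps_j}$. By Proposition~\ref{prop:J}(c), it fails to elect $A$ with probability $O(\varphi(\lambda_{kj}))$.
\end{itemize}
Only petitions with $k'\ge k$ come before $(k,j,A)$. So $A$ loses with probability at most
\[
o(1)+\sum_{k'\ge k}\sum_{j'\ge2}O(\varphi(\lambda_{k'j'}))=o(1)+O(k2^{-k})\le o(1)+O\big(\rho\ln(2+1/\rho)\big).\qedhere
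\]
\end{proof}

\section{Conclusion}

When voting is voluntary and costly, and beliefs are unrestricted, the accuracy of a two-candidate election is limited by the ratio of cost to margin, and a larger population does not lift the limit. A sequential random jury reaches it asymptotically. Almost all mistakes of that jury come from the rare quota votes, which are also what makes participation worthwhile. Voters who overestimate their pivotality do no harm, since additional sincere votes preserve the guarantee.

Our procedures need a center that can commit to a lottery and keep positions secret. Our lower bounds need uncertainty about the issue, and we do not claim them when the issue is common knowledge among the voters, or for the error averaged over a prior. We leave open whether the factor $\ln^2(2/m)$ in Theorem~\ref{thm:free} is necessary, and what replaces the condition $F'>cV$ for three or more candidates.

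\appendix
\section{Missing Proofs}

We use the notation and conventions of Section~\ref{sec:win}.

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Inequality~\eqref{eq:ville} is trivial if $z=0$ or $p\in\{0,1\}$. Otherwise consider deviations above $p$. If one is possible, there is $q\in(p,1]$ with $\KL(q\|p)=z$, and the deviation means $\hat p_n\ge q$. The likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$ is a nonnegative martingale with mean one, and it is at least $e^{nz}$ when $\hat p_n\ge q$. By the maximal inequality, it ever reaches $e^{tz}$ with probability at most $e^{-tz}$. Deviations below $p$ are treated in the same way.

For~\eqref{eq:peel}, put $t_j=t\theta^{-j}$. The function $\ell$ is decreasing and nonnegative on $(0,c^{-2}]$. So if the event occurs at some $n\in(t_{j+1},t_j]$, then $\KL(\hat p_n\|p)\ge\alpha\ell(t_j)/t_j$. By~\eqref{eq:ville}, this has probability at most $2e^{-\alpha\ell(t_j)/\theta}=2(c\sqrt{t_j})^\alpha$. Sum over $j\ge0$.
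\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $\eta>0$. We first show that there is $\zeta\in(0,1)$, depending only on $\eta$, such that
\begin{equation}\label{eq:reg}
|u-p|\le\zeta\,x(p)\quad\Longrightarrow\quad|\ln h(u)-\ln h(p)|\le\eta .
\end{equation}
Write $d(u)=x(u)^2\,g(\max\{u,1-u\},p_{-\eps})$, where $g(u,v)=\KL(u\|v)/(u-v)^2$. The function $\ln g$ is uniformly continuous on the rectangle in~\eqref{eq:kl}, and $x$ is $1$-Lipschitz and at most $1$. So~\eqref{eq:reg} holds with $d$ in place of $h$. Since $h$ decreases and $hd$ increases with $d$, we have $|\ln h(u)-\ln h(p)|\le|\ln d(u)-\ln d(p)|$. This proves~\eqref{eq:reg}.

Let $n\ge e^\eta h(p)$. If $S_n\in W_n$ then $h(\hat p_n)>n$, so $|\hat p_n-p|>\zeta x(p)$ by~\eqref{eq:reg}. Hoeffding's inequality and~\eqref{eq:h} give
\[
\sum_nP_n(p)\le e^\eta h(p)+1+\sum_{n\ge1}2e^{-2n\zeta^2x(p)^2}\le e^\eta h(p)+\frac2{\zeta^2x(p)^2}\le\Big(e^\eta+\frac{12}{\zeta^2L}\Big)h(p).
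\]

Next suppose that $\tau=n<e^{-\eta}h(p)$. Then $h(\hat p_n)\le n$, so again $|\hat p_n-p|>\zeta x(p)$. It follows that $x(\hat p_n)\le2|\hat p_n-p|/\zeta$, and hence
\[
\ell(n)\le n\,d(\hat p_n)\le\frac{24}{\zeta^2}\,n(\hat p_n-p)^2\le\frac{12}{\zeta^2}\,n\,\KL(\hat p_n\|p).
\]
Apply~\eqref{eq:peel} with $\alpha=\zeta^2/12$ and $t=H$. Since $c\sqrt H=e^{-L/\theta}\to0$, we get $\Pr_p(\tau<e^{-\eta}h(p))=o(1)$. So $R_n(p)\ge1-o(1)$ for all integers $0\le n<e^{-\eta}h(p)$, and $\sum_nR_n(p)^2\ge(1-o(1))\,e^{-\eta}h(p)$. As $L\to\infty$ and $\eta$ is arbitrary, both claims follow.
\end{proof}

\begin{thebibliography}{BBM15}

\bibitem[AS00]{AS00}
N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92(2):318--342, 2000.

\bibitem[BBM15]{BBM15}
K.~Bognar, T.~B\"orgers, and M.~Meyer-ter-Vehn. An optimal voting procedure when voting is costly. \emph{Journal of Economic Theory}, 159:1056--1073, 2015.

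\bibitem[BGV26]{BGV26}
B.~N. Bhatt, J.~Gehrlein, and K.~Valkanova. Optimal dynamic majority-quorum rules: Theory and evidence. arXiv:2610.14391, 2026.

\bibitem[BM05]{BM05}
D.~Bergemann and S.~Morris. Robust mechanism design. \emph{Econometrica}, 73(6):1771--1813, 2005.

\bibitem[Cam99]{Cam99}
C.~M. Campbell. Large electorates and decisive minorities. \emph{Journal of Political Economy}, 107(6):1199--1217, 1999.

\bibitem[CE07]{CE07}
K.-S. Chung and J.~C. Ely. Foundations of dominant-strategy mechanisms. \emph{Review of Economic Studies}, 74(2):447--476, 2007.

\bibitem[Dow57]{Dow57}
A.~Downs. An economic theory of political action in a democracy. \emph{Journal of Political Economy}, 65(2):135--150, 1957.

\bibitem[GM24]{GM24}
G.~Ghalme and R.~Meir. Condorcet's jury theorem with abstention. arXiv:2408.00317, 2024.

\bibitem[GMT17]{GMT17}
H.~Gersbach, A.~Mamageishvili, and O.~Tejada. Assessment voting in large electorates. arXiv:1712.05470, 2017.

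\bibitem[GS09]{GS09}
A.~Gershkov and B.~Szentes. Optimal voting schemes with costly information acquisition. \emph{Journal of Economic Theory}, 144(1):36--68, 2009.

\bibitem[GT19]{GT19}
H.~P. Gr\"uner and T.~Tr\"oger. Linear voting rules. \emph{Econometrica}, 87(6):2037--2077, 2019.

\bibitem[GY08]{GY08}
D.~Gerardi and L.~Yariv. Information acquisition in committees. \emph{Games and Economic Behavior}, 62(2):436--459, 2008.

\bibitem[KM15]{KM15}
V.~Krishna and J.~Morgan. Majority rule and utilitarian welfare. \emph{American Economic Journal: Microeconomics}, 7(4):339--375, 2015.

\bibitem[Lai88]{Lai88}
T.~L. Lai. Nearly optimal sequential tests of composite hypotheses. \emph{Annals of Statistics}, 16(2):856--886, 1988.

\bibitem[LR85]{LR85}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[MG25]{MG25}
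R.~Meir and G.~Ghalme. On Condorcet's jury theorem with abstention. arXiv:2510.18062, 2025.

\bibitem[PR85]{PR85}
T.~R. Palfrey and H.~Rosenthal. Voter participation and strategic uncertainty. \emph{American Political Science Review}, 79(1):62--78, 1985.

\bibitem[RO68]{RO68}
W.~H. Riker and P.~C. Ordeshook. A theory of the calculus of voting. \emph{American Political Science Review}, 62(1):25--42, 1968.

\bibitem[Rus81]{Rus81}
L.~Russo. On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56:229--237, 1981.

\bibitem[Sch62]{Sch62}
G.~Schwarz. Asymptotic shapes of Bayes sequential testing regions. \emph{Annals of Mathematical Statistics}, 33(1):224--236, 1962.

\bibitem[ST06]{ST06}
R.~Smorodinsky and M.~Tennenholtz. Overcoming free riding in multi-party computations: The anonymous case. \emph{Games and Economic Behavior}, 55(2):385--406, 2006.

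\bibitem[Wal45]{Wal45}
A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\end{thebibliography}
\end{document}
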